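# Tensor Eigenvalues Decide Stabilizability: Polynomial Controllers for Odd-Degree Systems Under the Kalman Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic stability of homogeneous polynomial systems is undecidable, so no computable eigenvalue test characterizes it. This paper shows that stabilizability behaves differently. We consider polynomial plants of odd degree $d\ge3$, with a constant input matrix, whose leading tensor satisfies the tensor Kalman rank condition. The controllers are time-invariant dynamic state feedbacks that are polynomial of degree at most $d$. We prove that some such controller achieves global asymptotic stability, robustly to small changes of the coefficients, if and only if some such controller makes the linearization Hurwitz and leaves no nontrivial nonnegative eigenpair in an extended Z-eigenvalue problem. For homogeneous plants and controllers, the condition is simply the absence of nonnegative Z-eigenvalues. We then give an equivalent open-loop criterion and deduce that this form of stabilizability is decidable for rational plants, with no bound imposed on the controller order. Without the rank condition it is undecidable. Finally, a Hautus-type test shows that a generic homogeneous plant of odd degree, even with one input, is stabilized by a homogeneous polynomial dynamic controller of the same degree.

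## I. Introduction

For a linear plant, stabilization is a question about eigenvalues. It can be decided from the coefficient matrices, and the controller can be taken linear, so the closed loop stays in the class of the plant [2], [3].

Systems with higher-order interactions have tensors as coefficients, and only part of this theory has been carried over to them. Controllability of odd homogeneous systems is characterized by a rank condition [4], [5]. For orthogonally decomposable tensors, Z-eigenvalues determine stability, and Chen [6] asked how feedback could shift the unstable ones. Designs based on exact or approximate orthogonal decompositions appear in [7], [8]. For unstructured tensors, Cui, Zhang, Jardón-Kojakhmetov and Cao [1] introduced an extended tensor-eigenvalue problem that certifies the decay of $|x|^2$, and used it to design polynomial controllers. Their condition is only sufficient, and they note that tensor systems lack a spectral characterization of stability. Indeed, stability of homogeneous systems is undecidable for every odd degree at least three, in all large dimensions [9].

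Nonlinear control theory provides sufficient conditions for stabilizing odd homogeneous systems [10], and exact results with $n-1$ inputs [11] or in the plane [12]. Controllability alone is not enough, because of the topological obstructions of Brockett and Coron [13], [14]. Requiring the feedback to be homogeneous creates further obstructions [15]. We know of no earlier exact criterion for stabilization by polynomial feedback that covers unstructured tensors, all dimensions and any number of inputs.

We study the plant
$$
\dot x=f(x)+Bu,\qquad f(x)=A_dx^d+\cdots+A_2x^2+A_1x, \tag{1}
$$
where $x\in\mathbb R^n$, $d\ge3$ is odd, and $B\in\mathbb R^{n\times m}$ has rank $m\ge1$. We ask when it can be globally and robustly stabilized by a dynamic controller of the same tensor form.

**Contributions.** Assume that $(A_d,B)$ satisfies the rank condition. First, in Sections III–IV, we prove that a stabilizing controller exists exactly when some controller passes an eigenvalue test (Theorem 1). A controller that passes the test need not itself stabilize; the proof converts it into one that does. Second, in Section V, we restate the criterion in terms of the open-loop tensors and show that it is decidable (Theorems 2 and 3). Finally, in Section VI, we give a sufficient rank test of Hautus type, which holds for generic homogeneous plants (Theorem 4).

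Several ingredients are classical. The large, short pulses in Section IV come from the enlargement technique of Jurdjevic and Kupka [4]. Closed-loop averaging is used in the time-varying designs of [17], and the usefulness of extra controller states goes back to [16]. Passing from a homotopy to a solution by fast oscillations follows the pattern of Gromov's convex integration [18]. Here the phase of the oscillation is read from a moving copy of the state kept in the controller. The eigenvalue test ensures that this copy is moving wherever an oscillation is needed.

*Notation:* $|\cdot|$ is the Euclidean norm, $\mathbb S^{n-1}$ is the unit sphere, and $\mathbb R^{[n,k]}$ is the space of $n$-dimensional tensors of order $k$. GAS means globally asymptotically stable. The positive constants $c,C$ may change from line to line.

## II. Preliminaries

In (1), $A_j\in\mathbb R^{[n,j+1]}$ is symmetric in its last $j$ indices. Thus $A_jx^j$ is a vector, with Jacobian $jA_jx^{j-1}$. A real number $\lambda$ is a *Z-eigenvalue* of $A_d$ if $A_dx^d=\lambda x$ for some real unit vector $x$. Put
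$$
L_0=\operatorname{Im}B,\qquad L_{j+1}=L_j+\operatorname{span}\{A_db^d:b\in L_j\}.
$$

**Assumption 1 (Tensor Kalman rank condition).** $L_n=\mathbb R^n$.

This is equivalent to controllability of $\dot x=A_dx^d+Bu$ [4], [5].

We treat two cases together. In the *general case*, the plant and the controller may have terms of all degrees $1,\dots,d$. In the *homogeneous case*, both have terms of degree $d$ only.

**Definition 1.** A *tensor controller* is a system
$$
u=U(x,w),\qquad \dot w=G(x,w),\qquad w\in\mathbb R^r,
$$
with any $r\ge0$, where $U,G$ are polynomials with terms of the allowed degrees. It *stabilizes* the plant if the origin of the closed loop is GAS and, in the general case, remains GAS under all sufficiently small perturbations of the closed-loop coefficients of degrees $1,\dots,d$. The plant is *stabilizable* if such a controller exists.

### A. Homogeneous lifting

Write $X=(x,w)\in\mathbb R^N$ and $Z=(X,t)$. The parameter $t$ ranges over $\mathbb R$ in the general case and equals $0$ in the homogeneous case. As in [1], we lift the drift to $f(x,t)=\sum_jt^{d-j}A_jx^j$, and we lift controllers in the same way. The original system is the slice $t=1$ in the general case and $t=0$ in the homogeneous case. Points with $X=0$ and $t\ne0$ are called *poles*.

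A map $\varphi$ has *degree $k$* if $\varphi(\gamma Z)=\gamma^k\varphi(Z)$ for all real $\gamma\ne0$, including negative $\gamma$. *Smooth* means $C^\infty$ on $\{Z\ne0\}$. If $k\ge2$, a map of degree $k$ that is $C^1$ off the origin is $C^1$ everywhere. A *cone* is a subset of $\{Z\ne0\}$ invariant under nonzero scalings. Closures and supports are taken in $\{Z\ne0\}$.

**Definition 2.** A *field* is a $C^1$ map $Y(Z)=(Y_x,Y_w)\in\mathbb R^N$ of degree $d$ with $Y(0,t)=0$. It defines the system $\dot X=Y(X,t)$, $\dot t=0$, and we write $YV=\nabla_XV\cdot Y$. The field is *admissible* if $Y_x-f(x,t)\in L_0$ everywhere. It is *stable* if there is a $C^1$ function $V$ of degree $2$ with
$$
c|X|^2\le V\le C|X|^2,\qquad |\nabla_XV|\le C|X|,\qquad YV\le-c|X|^2|Z|^{d-1}. \tag{2}
$$

Stability survives perturbations bounded by $\varepsilon|X||Z|^{d-1}$ with $\varepsilon$ small. By compactness of the sphere, it also survives smooth coordinate changes of degree $1$ that fix $t$ and are linear maps of $X$ near the poles.

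### B. Cascades

**Lemma 1.** Let $Y$ be stable. Let $\hat Y(Z,e)$ be $C^1$ of degree $d$, with $\hat Y(Z,0)=Y(Z)$. Then the system
$$
\dot X=\hat Y(Z,e),\qquad \dot e=-\rho^{d-1}e,\qquad \rho=|(Z,e)|,
$$
is stable.

*Proof.* Considering separately $|e|\le|Z|$ and $|e|>|Z|$ gives
$$
|X|^2|Z|^{d-1}+|e|^2\rho^{d-1}\ge c\,(|X|^2+|e|^2)\rho^{d-1}. \tag{3}
$$
Also $|\hat Y-Y|\le C|e|\rho^{d-1}$. The derivative of $V+\kappa|e|^2$ is therefore at most
$$
\rho^{d-1}\big(-c|X|^2+C|X||e|-(2\kappa-C)|e|^2\big).
$$
For large $\kappa$ this gives (2). ∎

## III. Extended Tensor-Eigenvalue Test

The Z-eigenvalue problem of the lifted system $(\dot X,\dot t)=(Y,0)$ is
$$
Y(X,t)=\lambda X,\qquad \lambda t=0. \tag{4}
$$
Since $d-1$ is even, rescaling $Z$ does not change the sign of $\lambda$.

**Definition 3.** A field *passes the test* if (4) has no solution with $X\ne0$ and $\lambda\ge0$ and, in the general case, $\partial_XY(0,1)$ is Hurwitz. A tensor controller passes the test if its lifted closed loop does.

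In the general case, a tensor controller thus passes the test when its closed loop has

1. a Hurwitz linear part,
2. no equilibrium other than the origin, and
3. no Z-eigenvalue in $[0,\infty)$ for its part of degree $d$.

In the homogeneous case only the third condition remains.

**Remark 1.** These conditions correspond to the north pole, the interior and the equator in [1]. The criterion there requires $X^\top Y<0$ at every nonzero state. Away from the poles, Definition 3 requires this only at solutions of (4).

**Proposition 1.** Every stabilizing tensor controller passes the test.

*Proof.* In the homogeneous case, a nonnegative Z-eigenvalue gives a ray of equilibria or an unbounded solution.

In the general case, let $g$ be the closed loop. Condition 2 is immediate. Condition 1 holds because $g+\varepsilon X$ is GAS for small $\varepsilon>0$. Suppose that $g(\omega,0)=\lambda\omega$ with $|\omega|=1$.

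If $\lambda=0$, then $g(R\omega,1)=O(R^{d-1})$. The system $g(X,1)-R^{-d}(\omega^\top X)^dg(R\omega,1)$ is then an $O(1/R)$ perturbation with an equilibrium at $R\omega$, a contradiction.

If $\lambda>0$, project the lifted system to the unit sphere. There $(\omega,0)$ is an equilibrium and $\dot t=-(X^\top g)t$. Thus $dt$ is a left eigenvector of the linearization with eigenvalue $-\lambda<0$, so the stable manifold contains points with $t\ne0$. Along the orbit of such a point, $X/t$ is an unbounded forward orbit of the closed loop, again a contradiction. ∎

## IV. From the Eigenvalue Test to a Tensor Controller

We first stabilize the plant with virtual inputs in all directions. We then remove them one subspace $L_j$ at a time, and finally make the controller polynomial.

A point $Z\ne0$ is a *rest point* of $Y$ if $Z$ and $(Y(Z),0)$ are linearly dependent. It is a *clock point* if $(w,t)$ and $(Y_w(Z),0)$ are linearly independent. Near a clock point there is a ratio $\theta$ of two linear forms in $(w,t)$ with $Y\theta\ne0$, which we call a *clock*. Changing $Y_x$ does not affect $Y\theta$. Poles are never clock points.

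A field has *level $j$* if $Y_x-f\in L_j$ everywhere, and $Y_x-f\in L_0$ outside some closed cone of clock points. Level $0$ means admissible.

### A. Deformation to a stable field

**Lemma 2.** Suppose that some admissible field passes the test. Then there are a $C^1$ family of fields $g_\tau$, $0\le\tau\le1$, and a closed cone $S$ such that:

1. $g_0$ is admissible and $g_1$ is stable;
2. $g_\tau=g_0$ outside $S$;
3. no $g_\tau$ has a rest point in $S$.

*Proof.* Let $g$ be the given field. Call $Z$ *outward* if $X\ne0$ and $g(Z)=\lambda X$ for some $\lambda\ge0$. In the homogeneous case there are no outward points, and we go directly to Step 2 with the Euclidean inner product.

*Step 1: removing outward points.* Append a controller state $\eta\in\mathbb R^3$ with $\dot\eta=-|(Z,\eta)|^{d-1}\eta$. The enlarged field, still called $g$, is admissible and passes the test, and now $N\ge4$.

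The Jacobian at the poles is Hurwitz. Hence, for a suitable inner product, $\langle X,g\rangle\le-c|X|^2|Z|^{d-1}$ near the poles. By the test there are no outward points at $t=0$, and by compactness there are none nearby. In the slice $t=1$, the outward points therefore lie in the interior of a shell $0<a\le|X|\le b$, on which $g$ has no zero.

Let $\mathcal G$ be the space of continuous self-maps of $\mathbb S^{N-1}$, and let $\mathcal G_0$ consist of those without fixed points. Normalized linear interpolation contracts $\mathcal G_0$ to $-\mathrm{id}$. The maps
$$
\omega\mapsto g(\sigma\omega,1)/|g(\sigma\omega,1)|,\qquad a\le\sigma\le b,
$$
form a path with both ends in $\mathcal G_0$. This path defines a class in $\pi_1(\mathcal G,-\mathrm{id})$.

For $N\ge4$, the evaluation fibration identifies this group with $\pi_N(\mathbb S^{N-1})=\mathbb Z_2$. It is generated by a full rotation in a coordinate plane, because $J:\pi_1(SO(N-1))\to\pi_N(\mathbb S^{N-1})$ is an isomorphism [19].

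If the class is nonzero, rotate the first two components of $\dot\eta$ by a smooth angle that increases from $0$ to $2\pi$ as $|X|/|t|$ goes from $a$ to $b$. This preserves admissibility and the test, and it adds the generator to the class. We may thus assume that the class is zero, and we take this field as $g_0$.

The path can now be deformed into $\mathcal G_0$ with its ends fixed. This deforms $g_0$ on the shell, through fields without zeros, to a field without outward points. Both properties are open, so the deformation can be taken $C^1$ and constant outside a slightly larger shell. Extend it to all $t$ by homogeneity, and call the resulting field $g$.

*Step 2: radial damping.* Now $g$ has no outward points. Its rest points with $X\ne0$ therefore have $t=0$ and $\langle X,g\rangle<0$. Hence $\{X\ne0:\langle X,g\rangle\ge0\}$ is a closed cone without rest points.

Choose a smooth $\chi\ge0$ of degree $0$ that is positive on this cone and whose support contains no rest point. Consider the fields
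$$
g-\mu\chi|Z|^{d-1}X,\qquad \mu\ge0.
$$
They have the same rest points as $g$. This is clear at $t=0$, and at $t\ne0$ a new zero would be an outward point of $g$. For large $\mu$, compactness gives (2) with $V=\langle X,X\rangle$.

Concatenate the two deformations. Take for $S$ the union of $\operatorname{supp}\chi$ and the cone over the larger shell. ∎

### B. A copy of the state as a clock

**Lemma 3.** Under Assumption 1, the family in Lemma 2 yields a stable field of level $n$.

*Proof.* Let $\beta:[0,\infty]\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty]$. With $e\in\mathbb R^N$, consider
$$
\dot X=g_\tau(Z),\qquad \tau=\beta(|e|/|Z|),\qquad \dot e=-\rho^{d-1}e .
$$
At $e=0$ the first equation is $\dot X=g_1(Z)$, so the system is stable by Lemma 1. Outside the closed cone $S'=\{Z\in S,\ |e|\le|Z|\}$ it is $\dot X=g_0(Z)$, which is admissible.

Replace the controller state $e$ by $\xi=X-\delta e$, where $\delta>0$. Then
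$$
\dot\xi=g_\tau(Z)+\delta\rho^{d-1}e .
$$
On $S'$, the vectors $Z$ and $(g_\tau(Z),0)$ are independent. By compactness, so are $(\xi,t)$ and $(\dot\xi,0)$ when $\delta$ is small. With controller state $(w,\xi)$, every point of $S'$ is therefore a clock point. Since $L_n=\mathbb R^n$, the field has level $n$. ∎

### C. Removing the virtual inputs

**Lemma 4.** If there is a stable field of level $j+1$, then there is a stable field of level $j$.

*Proof.* Let $Y$ be the given field, and let $S$ be its closed cone of clock points. Cover $S$ by finitely many open cones, each with a clock defined near its closure. Let $S_1$ be the union of these closures. It contains no pole, so $|X|\ge c|Z|$ on $S_1$. Steps 1 and 2 change only $Y_x$, and only on $S_1$.

*Step 1: decomposition.* Let $P$ be the orthogonal projection onto $L_j^\perp$. The space $PL_{j+1}$ has a basis of vectors $PA_db^d$ with $b\in L_j$. Expand $P(Y_x-f)$, which vanishes outside $S$, in this basis. Split the coefficients by a partition of unity of degree $0$, and take real $d$th roots. This gives
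$$
PY_x=Pf(x,t)+\sum_{a=1}^M\alpha_a^d\,PA_db_a^d,\qquad b_a\in L_j. \tag{5}
$$
Each $\alpha_a$ is continuous, has degree $1$, and is supported in one of the open cones. Replace it by a close smooth function with the same properties, and redefine $PY_x$ by (5), keeping $(I-P)Y_x$. The field remains stable.

*Step 2: pulses.* We remove the terms of the sum one at a time. Suppose that $Y$ is stable and
$$
PY_x=Pf(x+D,t)+\sum_{a\ge k}\alpha_a^d\,PA_db_a^d, \tag{6}
$$
where $D(Z)\in L_j$ is smooth, has degree $1$, and is supported in $S_1$. Initially $k=1$ and $D=0$.

Write $\alpha,b$ for $\alpha_k,b_k$. Let $O$ be the open cone supporting $\alpha$, and let $\theta$ be its clock. Expand
$$
Pf(x+D+\sigma\alpha b,t)=Pf(x+D,t)+\sum_{i=1}^d\sigma^iR_i(Z).
$$
The $R_i$ have degree $d$ and support in $O$, and $R_d=\alpha^dPA_db^d$.

Choose a smooth $1$-periodic function $\psi$, with moments $\mu_i=\int_0^1\psi^i$, such that $\mu_d=1$ and
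$$
\bar Y=Y+\Big(\sum_{i<d}\mu_iR_i,\ 0\Big)
$$
is stable. A bump of small width $\varepsilon$ and height of order $\varepsilon^{-1/d}$ will do, since then $\mu_i=O(\varepsilon^{1-i/d})$. For $\nu>0$, put
$$
Y^\nu=\bar Y+\Big(\sum_{i=1}^d\big(\psi(\nu\theta)^i-\mu_i\big)R_i,\ 0\Big).
$$
This field satisfies (6) with $k+1$ and $D+\psi(\nu\theta)\alpha b$ in place of $k$ and $D$.

To prove that it is stable, let $V$ satisfy (2) for $\bar Y$, and let $\Psi_i$ be a periodic primitive of $\psi^i-\mu_i$. Choose smooth functions $\phi_i$ of degree $2$, supported in $O$, that approximate $(\nabla_xV\cdot R_i)/Y\theta$ on the unit sphere. Set $V^\nu=V-\nu^{-1}\sum_i\Psi_i(\nu\theta)\phi_i$. Since $Y^\nu\theta=Y\theta$,
$$
Y^\nu V^\nu=\bar YV+\sum_i\big(\psi(\nu\theta)^i-\mu_i\big)\big(\nabla_xV\cdot R_i-\phi_i\,Y\theta\big)-\frac1\nu\sum_i\Psi_i(\nu\theta)\,Y^\nu\phi_i .
$$
Both sums vanish outside $O$, and $\bar YV\le-c|Z|^{d+1}$ on $O$. On the unit sphere, the first sum is arbitrarily small by the choice of the $\phi_i$, uniformly in $\nu$. The last term and $V^\nu-V$ are then $O(1/\nu)$. Thus $Y^\nu$ is stable for large $\nu$.

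After $M$ repetitions we have a stable field with
$$
Y_x=f(x+D(Z),t)+v(Z),
$$
where $D,v\in L_j$ everywhere, while $D=0$ and $v\in L_0$ outside $S_1$.

*Step 3: absorbing the displacement.* The map $x\mapsto x+D$ need not be invertible, so we evaluate $D$ on a new controller state $\xi\in\mathbb R^n$. Put $\zeta=(\xi,w,t)$. Let $p\in\mathbb R^n$, $e=p-\xi$ and $\chi=\chi_0(|p|/|\zeta|)$. Here $\chi_0$ is smooth, equals $1$ on $[0,1]$, vanishes on some $[R,\infty]$, and varies so slowly that $\sup|\chi_0'|\,|D(\zeta)|\le|\zeta|/2$. Consider
$$
\dot p=f(p+\chi D(\zeta),t)+\chi v(\zeta),\qquad \dot w=Y_w(\zeta),\qquad \dot e=-|(p,w,t,e)|^{d-1}e .
$$
At $e=0$ we have $\chi=1$, and $(p,w)$ follows $Y$. The system is therefore stable by Lemma 1.

Define the plant state by $x=p+\chi D(\zeta)$. For fixed $\zeta$, this is the identity in $p$ plus a $\frac12$-Lipschitz map. Hence $(p,\zeta)\mapsto(x,\zeta)$ is a smooth coordinate change of degree $1$. It is the identity near the poles, so it preserves stability. In the new coordinates,
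$$
\dot x=f(x,t)+\chi v+(\chi D)^{\textstyle\cdot}.
$$
The last two terms lie in $L_j$. They lie in $L_0$ outside the closed cone $\{\zeta\in S_1,\ |p|\le R|\zeta|\}$. On that cone, $(w,t)$ and $(\dot w,0)=(Y_w(\zeta),0)$ are independent, so all its points are clock points. The field has level $j$. ∎

### D. Polynomial realization

The next lemma uses approximation by a form divided by a power of the norm, as in [20]. Its use of tensor powers to lower the degree is related to the Veronese lifting in [9]. Here the plant must be kept, and the tensor powers are tracked by the controller.

**Lemma 5.** If there is a stable admissible field, then some tensor controller stabilizes the plant. In the general case its closed loop is globally exponentially stable.

*Proof.* Write $Y=(f,0)+H(Z)X$, where the matrix $H$ is continuous of degree $d-1$ and has range in $L_0\times\mathbb R^r$. Put
$$
v_j^*=X\otimes(Z/|Z|)^{\otimes2j}.
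$$
These maps are Lipschitz, and $|v_j^*|=|X|$. Since $H$ is even, it can be approximated uniformly on the sphere by forms of some degree $2J\ge2$. So there is a linear map $Q$, with range in $L_0\times\mathbb R^r$, such that (2) still holds for $(f,0)+|Z|^{d-1}Qv_J^*$.

Add controller states $v_1,\dots,v_J$. With $v_0=X$ and $\rho=|(Z,v_1,\dots,v_J)|$, set
$$
\begin{aligned}
\dot X&=(f(x,t),0)+|Z|^{d-1}Qv_J,\\
\dot v_j&=\gamma\rho^{d-3}\big[v_{j-1}\otimes Z\otimes Z-(t^2+|v_j|^2)v_j\big].
\end{aligned} \tag{7}
$$
Since $d\ge3$ is odd, (7) is the lifted closed loop of a tensor controller.

Let $e_j=v_j-v_j^*$, so that $e_0=0$. We use the identities
$$
v_{j-1}^*\otimes Z\otimes Z=(t^2+|v_j^*|^2)v_j^*,
$$
$$
(a-b)\cdot(|a|^2a-|b|^2b)=\tfrac12(|a|^2+|b|^2)|a-b|^2+\tfrac12(|a|^2-|b|^2)^2 .
$$
They bound the inner product of $e_j$ with the bracket in (7) by
$$
|Z|^2|e_{j-1}||e_j|-\tfrac12(|Z|^2+|v_j|^2)|e_j|^2\le|Z|^2|e_{j-1}|^2-\tfrac14(|Z|^2+|v_j|^2)|e_j|^2 .
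$$
Moreover, $|Z|^2+|v_j|^2\ge\frac13(|Z|^2+|e_j|^2)$, and $\rho$ is comparable to $|(Z,e)|$. The sum of these bounds with weights $8^{-j}$ is therefore at most $-c\rho^2|e|^2$.

Let $W=\sum_j8^{-j}|e_j|^2$. Since $|\dot v_j^*|\le C|\dot X|\le C(|X|+|e|)\rho^{d-1}$,
$$
\dot V+\dot W\le-c|X|^2|Z|^{d-1}+\rho^{d-1}\big(C|X||e|-(c\gamma-C)|e|^2\big).
$$
By (3), for large $\gamma$ this is at most $-c(|X|^2+|e|^2)\rho^{d-1}$. The computation applies where $Z\ne0$. The set $Z=0$ is invariant, and the same estimate holds on it with $v_j^*=0$.

The function $V+W$ is comparable to the squared norm of the closed-loop state, so the origin is GAS. On the slice $t=1$ we have $\rho\ge1$, which gives exponential decay. On that slice $V+W$ is $C^1$ with gradient $O(|X|+|e|)$, so the estimate survives small perturbations of the coefficients. ∎

### E. Spectral criterion for stabilizability

**Theorem 1.** Let $d\ge3$ be odd, and let Assumption 1 hold. In both the general and the homogeneous case, the following are equivalent:

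(a) some tensor controller stabilizes the plant;

(b) some tensor controller passes the test;

(c) some admissible field passes the test.

In the general case, the controller in (a) can be chosen to give global exponential stability.

*Proof.* Proposition 1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Given (c), Lemmas 2 and 3 produce a stable field of level $n$. Applying Lemma 4 $n$ times gives a stable admissible field. Lemma 5 then gives (a). ∎

## V. Open-Loop Criterion and Decidability

Theorem 1 still quantifies over controllers of every order. We now remove this quantifier.

After a linear change of coordinates and a preliminary tensor feedback, the plant is
$$
x=(y,z)\in\mathbb R^m\times\mathbb R^{n-m},\qquad \dot y=u,\qquad \dot z=F(x).
$$
With $\bar x=(x,t)$, define its *eigenvariety*
$$
\mathcal E=\{(\bar x,\lambda):\ |\bar x|=1,\ x\ne0,\ \lambda\ge0,\ \lambda t=0,\ F(\bar x)=\lambda z\}.
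$$
These are the solutions of the rows of (4) that the input cannot change.

**Definition 4.** A *spectral section* is a continuous map $s:\mathcal E\to\mathbb R^m\setminus\{0\}$ that is odd in $\bar x$ and equals $-\lambda y$ for all large $\lambda$. In the general case we also require that $s=Kx$ near the poles, for a gain $K$ that stabilizes the linearized plant.

### A. From a section to a controller

**Lemma 6.** If the plant has a spectral section, then some admissible field passes the test.

*Proof.* We add a state $\eta\in\mathbb R^n$ that records the eigenvalue:
$$
\dot\eta=|\bar x|^{d-1}x-(t^2+|\eta|^2)^{(d-1)/2}\eta .
$$
Consider a solution of (4) with $\lambda\ge0$ and $(x,\eta)\ne0$, under any feedback. The $\eta$-equation forces $x\ne0$. Scale so that $|\bar x|=1$. Then $(\bar x,\lambda)\in\mathcal E$, and $\eta=\kappa x$ with $\kappa>0$ and
$$
\kappa\lambda+\kappa(t^2+\kappa^2|x|^2)^{(d-1)/2}=1 .
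$$
Since $\lambda t=0$, this means that $\kappa=\kappa(\lambda)$ is the positive root of $\lambda\kappa+\kappa^d=1$. The map $\lambda\mapsto\kappa(\lambda)$ is a homeomorphism from $[0,\infty)$ onto $(0,1]$.

For $(\bar x,\lambda)\in\mathcal E$, prescribe
$$
U(x,\kappa(\lambda)x,t)=s(\bar x,\lambda)+\lambda y .
$$
This vanishes for small $\kappa$, so it extends continuously to $\kappa=0$. Near the poles it agrees with $|\bar x|^{d-1}Kx$. By Tietze's theorem and odd symmetrization, it extends to a continuous map $U$ of degree $d$ that equals $|\bar x|^{d-1}Kx$ near the poles.

With $u=U$, the remaining equation $U=\lambda y$ would give $s=0$. Thus (4) has no solution of the forbidden kind. In the general case the linearization is block triangular and Hurwitz. Finally, smooth $U$ away from the poles. By compactness, a close approximation still passes the test. ∎

### B. Eliminating the controller state

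**Lemma 7.** Suppose that $n\le2m-4$ and that a tensor controller passes the test. Then the plant has a spectral section. In the general case, any stabilizing gain $K$ may be prescribed.

*Proof.* Let $(U,G)$ be the lifted controller, of order $r$. Appending a stable state if needed, assume $r\ge1$.

Let $\mathcal F$ be the space of continuous maps $h:\{|w|\le2\}\to\mathbb R^{m+r}\setminus\{0\}$ that equal $(0,-w/2)$ on the boundary. It has the involution $h(w)\mapsto-h(-w)$. The map
$$
\iota:\mathbb R^m\setminus\{0\}\to\mathcal F,\qquad \iota(s)(w)=\big((2-|w|)s,\ -w/2\big),
$$
is equivariant. A map $\mathbb S^i\to\mathcal F$ defines a map on the join $\mathbb S^i*\mathbb S^{r-1}$, and this identifies $\pi_i(\mathcal F)$ with $\pi_{i+r}(\mathbb S^{m+r-1})$. Under this identification, $\iota_*$ is the $r$-fold suspension, up to sign. By Freudenthal's theorem [21], it is bijective for $i\le2m-4$.

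*Step 1: an equivariant map $\mathcal E\to\mathcal F$.* Let $(\bar x,\lambda)\in\mathcal E$. For $|w|\le1$, put $a=(1-|w|^2)^{1/2}$, $\mu=a^{d-1}\lambda$, and
$$
h(w)=(U,G)(ax,w,at)-\mu\,(ay,w).
$$
For $1\le|w|\le2$, put $\omega=w/|w|$ and
$$
h(w)=(2-|w|)\,(U,G)(0,\omega,0)-(|w|-1)(0,\omega).
$$
The formulas agree at $|w|=1$. Since $F(a\bar x)=\mu az$ and $F(0)=0$, a zero of $h$ would violate the test. Thus $h\in\mathcal F$, and it depends continuously and equivariantly on $(\bar x,\lambda)$.

*Step 2: large $\lambda$.* Here $t=0$ and $z=O(1/\lambda)$, so $|y|$ is close to $1$. Define $k\in\mathcal F$ by $k=-(ay,w)$ for $|w|\le1$ and $k=(0,-\omega)$ for $|w|\ge1$.

We claim that the segment from $h$ to $k$ stays in $\mathcal F$. For $|w|\ge1$ this follows from the test. For $|w|\le1$, a zero would give $(U,G)(ax,w,0)=\mu'(ay,w)$ with $\mu'\ge\mu$. Such a $\mu'$ is bounded, so $a\to0$ as $\lambda\to\infty$. A limit of these zeros would then be a nonnegative eigenpair at some $(0,\omega,0)$, which proves the claim.

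The segment from $k$ to $\iota(-\lambda y)$ also stays in $\mathcal F$. Indeed, its second component vanishes only at $w=0$, where its first component is a negative multiple of $y$. Hence $h$ is equivariantly homotopic to $\iota(-\lambda y)$ on the slice $\lambda=\Lambda$, for large $\Lambda$.

*Step 3: the poles.* In the general case the linearized plant is stabilizable, so $\partial_xF(0,1)$ is onto. For small $\varepsilon$, the set $\{|\bar x|=1,\ F=0,\ |x|\le\varepsilon,\ t>0\}$ is thus an $m$-disc $\Delta$. The homotopy class of a map $\partial\Delta\to\mathcal F$ is given by the degree of the associated map on $\partial\Delta*\mathbb S^{r-1}$.

Both $h$ and $\iota(Kx)$ extend, by their formulas, to $\Delta\times\{|w|\le2\}$. Each extension has a single zero, at $x=0$, $w=0$. Up to one common orientation sign, their local degrees are the signs of the Jacobian determinants of $(U,F,G)$ and $(Kx,F,-w)$. Both Jacobians are Hurwitz, so both signs are $(-1)^{n+r}$. Therefore $h\simeq\iota(Kx)$ on $\partial\Delta$, and by symmetry on $-\partial\Delta$.

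*Step 4: extension.* Put
$$
\mathcal E'=\mathcal E\cap\{\lambda\le\Lambda,\ |x|\ge\varepsilon\},\qquad \mathcal E''=\mathcal E'\cap\big(\{\lambda=\Lambda\}\cup\{|x|=\varepsilon\}\big). \tag{8}
$$
This compact semialgebraic pair has a free involution and dimension at most $n\le2m-4$. Triangulate it equivariantly.

On $\mathcal E''$, the map $h$ is equivariantly homotopic to $\iota\circ s$, where $s$ has the prescribed values $-\lambda y$ and $Kx$. Since $\iota_*$ is bijective up to dimension $2m-4$, we can extend $s$, together with this homotopy, over one cell of each antipodal pair at a time. We use symmetry for the other cell. Outside $\mathcal E'$, we define $s$ by the prescribed formulas. ∎

### C. The criterion

The *augmented plant* is obtained by adding $n+2$ integrators $\dot y'=u'$, each with its own input.

**Theorem 2.** Let $d\ge3$ be odd, and let Assumption 1 hold. The plant is stabilizable if and only if the augmented plant has a spectral section.

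*Proof.* A stabilizing controller passes the test. Together with $u'=-|(Z,y')|^{d-1}y'$, it passes the test for the augmented plant. That plant has $2n+2$ states and at least $n+3$ inputs, so Lemma 7 applies.

Conversely, Lemma 6 gives an admissible field for the augmented plant that passes the test. Regarding $y'$ as a controller state gives condition (c) of Theorem 1. ∎

**Theorem 3.** Consider plants (1) of odd degree $d\ge3$ with rational coefficients, in either the general or the homogeneous case. There is an algorithm that decides stabilizability for all such plants satisfying Assumption 1. Without that assumption the problem is undecidable, already for homogeneous plants with one input.

*Proof.* We use the following result [23]. Let a finite group act freely on a finite simplicial pair $(\mathcal K,\mathcal K_0)$ and on a finite $k$-connected simplicial complex $\mathcal Y$, where $k\ge1$. If $\dim\mathcal K\le2k$, it is decidable whether a given equivariant simplicial map $\mathcal K_0\to\mathcal Y$ has a continuous equivariant extension to $\mathcal K$.

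Pass to the augmented plant, and let $n,m$ now denote its dimensions. In the general case, reject if its linearization is not stabilizable. Otherwise compute a rational stabilizing gain $K$.

Semialgebraic triviality and triangulation are effective [22]. Apply them to the antipodal quotient of $\mathcal E$, embedded by $\bar x\mapsto\bar x\bar x^\top$. This yields $\Lambda$ and $\varepsilon$ such that the ends $\{\lambda\ge\Lambda\}$ and $\{|x|\le\varepsilon\}$ of $\mathcal E$ are equivariant products with an interval, on which $y$ and $Kx$, respectively, do not vanish. By homotopy extension, a spectral section with gain $K$ exists exactly when the prescribed map on $\mathcal E''$ has an odd, nowhere-zero extension to $\mathcal E'$.

Triangulate the pair (8) equivariantly. Subdivide until the normalized boundary map has an equivariant simplicial approximation into $\mathbb S^{m-1}$; the required star condition is decidable by quantifier elimination. The sphere is $(m-2)$-connected and $\dim\mathcal E'\le2(m-2)$, so [23] decides the extension problem. By Theorem 2 and Lemma 7, this decides stabilizability.

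For the last claim, the homogeneous plant $\dot y=u$, $\dot z=F(z)$ is stabilizable exactly when $\dot z=F(z)$ is GAS. This is undecidable for each odd $d\ge3$ in all sufficiently large dimensions [9, Theorem 1.1]. ∎

## VI. A Tensor Hautus Test

Say that $(A_d,B)$ satisfies the *Hautus condition* if
$$
\operatorname{rank}\,[\,dA_dx^{d-1}-\lambda I,\ \ B\,]=n
$$
whenever $x\ne0$, $\lambda\ge0$ and $A_dx^d-\lambda x\in\operatorname{Im}B$.

**Theorem 4.** Let $d\ge3$ be odd.

1. In the homogeneous case, Assumption 1 and the Hautus condition imply stabilizability.
2. For every $B$ of rank $m\ge1$, both conditions hold for all $A_d$ outside a proper algebraic subset.
3. In the general case, the two conditions imply stabilizability provided that $(A_1,B)$ is stabilizable, the set $E=\{x:f(x)\in\operatorname{Im}B\}$ is connected, and $[\partial_xf,\ B]$ has rank $n$ on $E$.

*Proof.* For statements 1 and 3 it suffices, by Lemma 6 and Theorem 1, to find a spectral section.

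Put $\Phi(x,\lambda)=F(x,0)-\lambda z$. At its zeros, Euler's identity gives
$$
\partial_x\Phi\cdot x=-(d-1)\lambda\,\partial_\lambda\Phi .
$$
The Hautus condition therefore says exactly that $0$ is a regular value of $\Phi$ on $\mathbb S^{n-1}\times(0,\infty)$ and on $\mathbb S^{n-1}\times\{0\}$.

*Proof of 1.* For large $\Lambda$, the antipodal quotient of $\mathcal E\cap\{\lambda\le\Lambda\}$ is a compact $m$-manifold with boundary at $\lambda=0$ and $\lambda=\Lambda$. Its boundary at $\Lambda$ is a small perturbation of $\{z=0\}=\mathbb{RP}^{m-1}$. Odd maps to $\mathbb R^m$ are sections of $m\mathcal L$, where $\mathcal L$ is the tautological line bundle.

We must extend $-\Lambda y$ without zeros over each component $\mathcal C$. For $m\ge2$, the only obstruction is the relative Euler class in $H^m(\mathcal C,\mathcal C\cap\{\lambda=\Lambda\})$, with integer coefficients twisted by $w_1(m\mathcal L)$ [24].

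If $\mathcal C$ meets $\lambda=0$, this group vanishes. For $m=1$ such a component is an interval, and the extension is immediate.

The component containing $\mathbb{RP}^{m-1}$ does meet $\lambda=0$. Otherwise $\mathbb{RP}^{m-1}$ would bound a manifold over which $\mathcal L$ extends, contradicting $w_1(\mathcal L)^{m-1}[\mathbb{RP}^{m-1}]=1$.

The remaining components are closed manifolds. Their normal bundle in $\mathbb{RP}^{n-1}\times\mathbb R$ is $(n-m)\mathcal L$, so
$$
T\mathcal C\oplus(n-m)\mathcal L\cong n\mathcal L .
$$
Thus $w_1(T\mathcal C)=w_1(m\mathcal L)$, and the obstruction group is $\mathbb Z$. The bundle $m\mathcal L$ becomes trivial on a double cover, so twice its Euler class is zero. The class therefore vanishes. For $m=1$, $\mathcal C$ is a circle, and the same identity shows that $\mathcal L$ is trivial on it.

*Proof of 2.* For $x\ne0$, the map $A_d\mapsto A_dx^d$ is onto. By parametric transversality [25], the Hautus condition holds for almost every $A_d$. The exceptional set is semialgebraic, so it lies in a proper algebraic subset.

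Fix $0\ne b\in\operatorname{Im}B$, and write $f_d(x)=A_dx^d$. The $n$ vectors $b,f_d(b),f_d(f_d(b)),\dots$ lie in $L_n$, and their determinant is a polynomial in $A_d$. In coordinates with $b=e_1$, it is nonzero for $f_d(x)=(0,x_1^d,\dots,x_{n-1}^d)$. Hence Assumption 1 is generic too.

*Proof of 3.* Statement 1 provides $s$ on the part $t=0$ of $\mathcal E$. The set $\bar E=\{|\bar x|=1,\ t\ge0,\ F=0\}$ is a compact connected oriented $m$-manifold with boundary at $t=0$.

Extend $s$ continuously, allowing zeros, to the upper hemisphere and to $\mathbb S^{n-1}\times[0,\Lambda]$. Keep $s=Kx$ near the pole and $s=-\Lambda y$ at $\lambda=\Lambda$. On the equator, $(s,F-\lambda z)$ is a homotopy without zeros from $(s,F)$ to a map of degree $(-1)^n$. This is also the local degree of $(s,F)$ at the pole.

Consequently, the degree of $s$ on $\partial\bar E$ equals the local degree of $s|_{\bar E}$ at the pole. Since $\bar E$ is connected, Hopf's extension theorem [25] lets us change $s$, away from the pole and the boundary, so that the pole is its only zero on $\bar E$. For $m=1$ this is immediate, because $\bar E$ is an interval. Extend $s$ to $t<0$ by oddness. ∎

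## VII. Illustrative Examples

### A. Example 1: An unstable chain with one input

Let $x=(q,p)\in\mathbb R^{2k}$ and $q_{k+1}=0$. Let $a(x)$ be any quadratic form, and consider
$$
\dot x=J\nabla H(x)+a(x)x+e_{p_1}u,\qquad H=\tfrac14\sum_{i=1}^k\big(p_i^4+(q_i-q_{i+1})^4\big),
$$
where $J$ is the standard symplectic matrix. Without input, $\dot H=4aH$. If $a$ is positive definite, every nonzero solution therefore blows up.

However, $(Jx)^\top f(x)=4H(x)>0$ for $x\ne0$, while $(Jx)^\top x=0$. So the tensor has no Z-eigenvalue, and $u=0$ passes the test. The subspaces $L_j$ acquire the directions $p_1,q_1,p_2,q_2,\dots$ in turn, so Assumption 1 holds. By Theorem 1, a homogeneous cubic dynamic controller stabilizes the chain, for every $k$ and every $a$.

### B. Example 2: Two controllable ends are not enough

Consider
$$
\dot y=u,\qquad \dot z=(y^2+z^2-2y)(y-3).
$$
Assumption 1 holds, and the linearization is controllable. Nevertheless, no tensor controller stabilizes this plant.

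Suppose that one does, and let $E_0$ be the circle $y^2+z^2=2y$. By the test, $(U,G)$ has exactly one zero on $E_0\times\mathbb R^r$, and it is nondegenerate. The degree of $(U,G)$ on $E_0\times\{|w|\le R\}$ is thus $\pm1$.

For large $R$, $(U,G)$ is never a nonnegative multiple of $(0,w)$ on the boundary. Otherwise, letting $R\to\infty$ would give a nonnegative Z-eigenvalue. The boundary map is therefore homotopic to $(0,-w)$, and hence to $(1,-w)$. This has degree zero, a contradiction.

## VIII. Conclusion

For polynomial plants of odd degree $d\ge3$ that satisfy the tensor Kalman rank condition, robust global stabilization by a polynomial dynamic controller of degree at most $d$ is equivalent to passing an extended eigenvalue test. The criterion has an open-loop form, is decidable for rational data, and holds for generic homogeneous plants with a single input.

The proofs give no useful bound on the order or gains of the controller, or on the cost of the decision procedure. They do not characterize stabilization by static feedback or by controllers of degree above $d$, and they do not cover plants of even degree.
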